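\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\var}{Var}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of Consistency for Parameter Estimation from a Single Recurrent Tumor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leder, Sun, Wang and Zhang showed that four parameters of a branching process model of drug resistance can be estimated consistently from one tumor, observed once, at recurrence. In their model, $n$ sensitive cells with net growth rate $\lambda_0<0$ each found resistant clones at rate $n^{-\alpha}$, the clones have net growth rate $\lambda_1>0$, and $0<\alpha<\min\{1,-\lambda_1/\lambda_0\}$. We give a short, self-contained proof of their theorem under the same hypotheses. Given the history up to recurrence, the power sums of the limiting clone weights have conditional means that can be written in terms of the data. Since conditioning does not increase variance, an elementary variance bound controls the data directly at the random recurrence time. The proof gives a polynomial convergence rate for each of the four estimators. It also reveals a relative bias of order $n^{-\alpha}$ in Simpson's Index, which for small $\alpha$ limits the attainable rates.
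\end{abstract}

\section{Introduction}

A tumor that shrinks under therapy may regrow from cells that have acquired resistance. When resistance arises many times independently, the recurrent tumor is a mixture of clones, and the number and sizes of these clones record how it evolved. A patient is often sampled only once after relapse, so it is natural to ask how much can be learned from that one sample.

Foo and Leder \cite{FL} studied recurrence in a two-type birth-death model, and used martingale arguments to approximate the sensitive and resistant populations uniformly in time. Hanagal and colleagues \cite{HLW} obtained large deviations for the recurrence time. Leder and Wang \cite{LW} computed the asymptotic expectations of the number of clones and of Simpson's Index. The work closest to ours is that of Leder, Sun, Wang and Zhang \cite{LSWZ}. They proved convergence in probability of these statistics at the recurrence time, and constructed consistent estimators of the two net growth rates, the resistant birth rate and the mutation exponent. Leder, Wang and Zhang \cite{LWZ} later treated a model with a carrying capacity and pre-existing resistance, using estimators that do not involve Simpson's Index.

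The only proof of the consistency theorem that we know of is the original one. It analyzes each statistic at a deterministic approximation of the recurrence time, and then bounds the change in that statistic over a short window around this time. For Simpson's Index, the first step uses upper and lower large deviation bounds and an eighth moment estimate for the resistant population. The second uses a maximal inequality for the squared clone sizes. The width of the window comes from an adaptation of arguments in \cite{FL,HLW}.

Our starting point is taken from another line of research. A clone founded at time $\tau$ has a limiting weight $e^{-\lambda_1\tau}W$, where $W$ is its martingale limit, and given the founding population these weights form a Poisson process. This description appears in the work of Durrett and Moseley \cite{DM} and of Nicholson and Antal \cite[Section 7.3]{NA}. Durrett and colleagues \cite{DFLMM} and Chu and colleagues \cite{CSZW} used it to study the long-time limit of Simpson's Index in growing tumors.

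In this work, we use the weights to study the tumor at a finite random time. Let $S_0$ be the number of positive weights, $S_1$ their sum, and $S_2$ the sum of their squares. Each $S_k$ has mean and variance of order $n^{1-\alpha}$, and so is concentrated. Its conditional expectation at recurrence has no larger variance, by the inequality behind the Rao--Blackwell theorem \cite{B}. The branching property makes the conditional expectations of $S_1$ and $S_2$ explicit functions of the data, and we solve for the recurrence time and Simpson's Index. No large deviation bound, maximal inequality or time window is needed. We use only textbook facts about birth-death and Poisson processes, and no result of \cite{FL,HLW,LW,LSWZ}.

The argument proves the consistency theorem of \cite{LSWZ} on its whole range, $0<\alpha<\min\{1,-\lambda_1/\lambda_0\}$. It also recovers or improves the convergence rates stated there, apart from some rates $n^{-u}$ with $u\ge\alpha$, which we show do not hold.

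Section \ref{sec:model} describes the model and the classical facts we use. Section \ref{sec:results} states the results, and Section \ref{sec:discussion} comments on the scope of the method. All proofs are in Section \ref{sec:appendix}.

\section{Model and Previous Results}\label{sec:model}

\subsection{The Two-Type Model}

We work with the model of \cite{LSWZ}. The number $Z_0^n(t)$ of sensitive cells is a linear birth-death process with $Z_0^n(0)=n$, birth rate $r_0$, death rate $d_0$, and $\lambda_0=r_0-d_0<0$. Fix $\alpha\in(0,1)$ and put
\[
\mu=n^{-\alpha},\qquad N=n\mu=n^{1-\alpha},\qquad \rho=-\lambda_0/\lambda_1,
\]
where $\lambda_1=r_1-d_1>0$ is the net growth rate of resistant cells. Given $Z_0^n$, the mutation times $\tau_1<\tau_2<\cdots$ form a Poisson process of intensity $\mu Z_0^n(s)\,ds$. There are finitely many, since $Z_0^n$ dies out. The $i$th clone has size $X_i(t)=Y_i(t-\tau_i)$ for $t\ge\tau_i$, and size $0$ before. Here the $Y_i$ are independent copies of a birth-death process $Y$ with $Y(0)=1$, birth rate $r_1$ and death rate $d_1$, and they are independent of $Z_0^n$ and the $\tau_i$. The resistant population and the recurrence time are
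\[
Z_1^n(t)=\sum_i X_i(t),\qquad \gamma_n=\inf\{t\ge0: Z_1^n(t)\ge n\}.
\]

The parameters $\alpha,r_0,d_0,r_1,d_1$ stay fixed as $n\to\infty$, and constants $C$ depend only on them. We write $A_n=O_P(a_n)$ if $A_n/a_n$ is bounded in probability. In such statements $A_n$ need only be defined on an event whose probability tends to one.

\subsection{Data at Recurrence}

The data consist of $\gamma_n$, the sensitive count $Z_0^n(\gamma_n)$, and the following two statistics.

\paragraph{Number of Mutant Clones}
Let $I_n$ count the clones with $\tau_i\le\gamma_n$ that never die out, and let $\hat I_n$ count the clones alive at $\gamma_n$. The estimators of \cite{LSWZ} are written with $I_n$, although only $\hat I_n$ can be observed. We treat both. Omitting a clone founded exactly at $\gamma_n$ changes the counts by at most one and affects none of the results.

\paragraph{Simpson's Index}
The process $Z_1^n$ has jumps of size one, so $Z_1^n(\gamma_n)=n$ when $\gamma_n<\infty$. Simpson's Index at recurrence is therefore
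\[
R_n=n^{-2}\sum_i X_i(\gamma_n)^2 .
\]
On $\{\gamma_n=\infty\}$ we set $Z_0^n(\gamma_n)$, $I_n$, $\hat I_n$ and $R_n$ to zero.

\subsection{Previous Results}

We use the following classical facts. For the first three see \cite[Chapter III]{AN} and \cite{D}, and for the last see \cite[Chapters 3 and 5]{K}.

\begin{enumerate}
\item[(F1)] If the sensitive population $Z_0$ starts from $j$ cells, then $\EE Z_0(t)=je^{\lambda_0t}$ and
\[
\var Z_0(t)=j\,\frac{r_0+d_0}{-\lambda_0}\,e^{\lambda_0t}\left(1-e^{\lambda_0t}\right)\le Cje^{\lambda_0t}.
\]
\item[(F2)] Almost surely $e^{-\lambda_1t}Y(t)\to W$, and $W>0$ exactly when $Y$ never dies out. This event has probability $p=\lambda_1/r_1$, and conditionally on it $W$ is exponential with rate $p$.
\item[(F3)] The extinction time $L$ of $Y$ satisfies
\[
\PP(t<L<\infty)=\frac{d_1\lambda_1}{r_1(r_1e^{\lambda_1t}-d_1)}\le e^{-\lambda_1t}.
\]
This is needed only for the statements about $\hat I_n$.
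\item[(F4)] (Campbell's formulas.) Attach independent marks $\xi_i$, distributed as $\xi$, to the points $s_i$ of a Poisson process of integrable intensity $\nu(s)\,ds$. For $f\ge0$, the sum $\sum_i f(s_i,\xi_i)$ has mean $\int\EE f(s,\xi)\,\nu(s)\,ds$ and variance $\int\EE[f(s,\xi)^2]\,\nu(s)\,ds$, whenever these are finite.
\end{enumerate}

By (F2), $w_k:=\EE[W^k;W>0]=k!\,p^{1-k}$ for integers $k\ge0$. In particular $\EE W=1$ and $\sigma^2:=\var W=(r_1+d_1)/\lambda_1$. All our limits are expressed through $m_k=w_k/(k\lambda_1-\lambda_0)$, the first three of which are
\begin{equation}\label{eq:m}
m_0=\frac{\lambda_1}{-\lambda_0r_1},\qquad m_1=\frac1{\lambda_1-\lambda_0},\qquad m_2=\frac{2r_1}{\lambda_1(2\lambda_1-\lambda_0)}.
\end{equation}
For comparison with \cite{LSWZ}, let $\zeta_n$ be the time at which $\EE Z_1^n(t)$ reaches $n$, that is, the unique solution of
\begin{equation}\label{eq:zeta}
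m_1N\left(e^{\lambda_1\zeta_n}-e^{\lambda_0\zeta_n}\right)=n .
\end{equation}

\section{Theoretical Results}\label{sec:results}

We state the limits of the data first and the consistency theorem afterwards. Theorems \ref{thm:time}--\ref{thm:main} correspond to the theorems with the same numbers in \cite{LSWZ}.

\subsection{Convergence of the Data}

The results of this subsection hold for all $\alpha\in(0,1)$ and $\lambda_0<0<\lambda_1$.

\begin{theorem}[Recurrence time and sensitive cells]\label{thm:time}
We have $\PP(\gamma_n<\infty)\to1$, and
\begin{align}
m_1\mu e^{\lambda_1\gamma_n}&=1+O_P\left(N^{-1/2}+n^{-\alpha}\right),\label{eq:gamma}\\
\frac{Z_0^n(\gamma_n)}{ne^{\lambda_0\gamma_n}}&=1+O_P\left(n^{-(1-\alpha\rho)/2}\right),\label{eq:Z0}\\
\gamma_n-\zeta_n&=O_P\left(N^{-1/2}\right).\label{eq:gammazeta}
\end{align}
\end{theorem}
\noindent\emph{Proof:} See Section \ref{sec:pf1}.

\begin{theorem}[Number of clones]\label{thm:I}
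We have $I_n/N=m_0+O_P\left(N^{-1/2}+n^{-\alpha\rho}\right)$.
\end{theorem}
\noindent\emph{Proof:} See Section \ref{sec:pf2}.

\medskip
The observable count has the same limit, because few of the clones alive at recurrence die out later.

\begin{proposition}\label{prop:Ihat}
For $0<u<\min\{\alpha,\alpha\rho\}$, we have $(\hat I_n-I_n)/N=O_P(n^{-u})$.
\end{proposition}
\noindent\emph{Proof:} See Section \ref{sec:pf2}.

\begin{theorem}[Simpson's Index]\label{thm:R}
We have
\[
NR_n=\frac{m_2}{m_1^2}-\sigma^2n^{-\alpha}+O_P\left(N^{-1/2}+n^{-\alpha(1+\rho)}\right).
\]
\end{theorem}
\noindent\emph{Proof:} See Section \ref{sec:pf3}.

\subsection{Consistency of the Estimators}

Let $U_n=g(I_nR_n)$, where $g(x)=\sqrt{x/(x-2)}-1$ for $x>2$. The estimators of \cite{LSWZ} are
\begin{align*}
\hat\lambda_0&=\frac1{\gamma_n}\log\frac{Z_0^n(\gamma_n)}{n}, &
\hat\lambda_1&=-\frac{\hat\lambda_0}{U_n},\\
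\hat r_1&=\left(\frac1{U_n}+1\right)\frac{n\hat\lambda_1}{I_ne^{\hat\lambda_1\gamma_n}}, &
\hat\alpha&=1-\log_nI_n+\log_n\left(\frac{\hat\lambda_1}{-\hat\lambda_0\hat r_1}\right).
\end{align*}

\begin{theorem}\label{thm:main}
Suppose that $0<\alpha<\min\{1,-\lambda_1/\lambda_0\}$. Then $\hat\lambda_0,\hat\lambda_1,\hat r_1,\hat\alpha$ are well defined with probability tending to one, and converge in probability to $\lambda_0,\lambda_1,r_1,\alpha$. More precisely, let
\[
\kappa=\min\left\{\frac{1-\alpha}2,\ \frac{1-\alpha\rho}2,\ \alpha\rho,\ \alpha\right\}>0 .
\]
For every $u<\kappa$,
\[
n^u\left(|\hat\lambda_0-\lambda_0|+|\hat\lambda_1-\lambda_1|+|\hat r_1-r_1|+|\hat\alpha-\alpha|\right)\xrightarrow{p}0 .
\]
Moreover, $\hat\lambda_0-\lambda_0=O_P\left(n^{-(1-\alpha\rho)/2}/\log n\right)$. The same conclusions hold with $\hat I_n$ in place of $I_n$.
\end{theorem}
\noindent\emph{Proof:} See Section \ref{sec:pf4}.

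\subsection{Comparison of Convergence Rates}

The consistency theorem of \cite{LSWZ} is the case $u=0$ of Theorem \ref{thm:main}. That paper also states rates, which the table compares with ours. An entry $b$ means that $n^u$ times the error tends to zero in probability for every $u<b$. The last three rows assume $\alpha\rho<1$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Quantity & Stated in \cite{LSWZ} & Proved here\\
\hline
$\gamma_n-\zeta_n$ & $\frac{1-\alpha}2$ & $\frac{1-\alpha}2$\\
$I_n/N$ & $\min\{\frac{1-\alpha}2,\frac{\alpha\rho}2\}$ & $\min\{\frac{1-\alpha}2,\alpha\rho\}$\\
$\hat I_n/N$ & $\min\{\frac{1-\alpha}2,\frac{\alpha\rho}2\}$ & $\min\{\frac{1-\alpha}2,\alpha\rho,\alpha\}$\\
$NR_n$ & $\min\{\frac{1-\alpha}4,\frac{\alpha(1+\rho)}2\}$ & $\min\{\frac{1-\alpha}2,\alpha\}$\\
$\hat\lambda_0$ & $\min\{\frac{1-\alpha}2,\frac{1-\alpha\rho}2\}$ & $\frac{1-\alpha\rho}2$\\
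$\hat\lambda_1$ & $\min\{\frac{1-\alpha}4,\frac{1-\alpha\rho}2,\frac{\alpha\rho}2\}$ & $\kappa$\\
$\hat r_1,\ \hat\alpha$ & no rate & $\kappa$\\
\hline
\end{tabular}
\end{center}

Our entries are at least as large, except for the restriction $u<\alpha$ in the rows for $\hat I_n$, $R_n$ and $\hat\lambda_1$. When $d_1=0$ we have $\hat I_n=I_n$, and the first of these restrictions disappears. Otherwise they cannot be removed.

\begin{proposition}\label{prop:bias}
Suppose that $\alpha<1/3$.
\begin{enumerate}
\item[(i)] $n^\alpha\left(NR_n-m_2/m_1^2\right)\xrightarrow{p}-\sigma^2$.
\item[(ii)] If $\rho>1$ and $\alpha(2+\rho)<1$, then $n^\alpha(\hat\lambda_1-\lambda_1)$, computed with $I_n$, converges in probability to a negative constant.
\item[(iii)] If $\rho>1$ and $d_1>0$, then $\PP\bigl(n^\alpha(\hat I_n/N-m_0)>c\bigr)\to1$ for some $c>0$.
\end{enumerate}
\end{proposition}
\noindent\emph{Proof:} See Section \ref{sec:pfbias}.

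\medskip
Whenever the middle entry in one of these three rows exceeds $\alpha$, the corresponding conditions on $\alpha$ and $\rho$ in Proposition \ref{prop:bias} hold. This happens in all three rows for $\alpha=1/10$ and $\rho=3$, for example. Thus Corollary 1, Theorem 3 and the rate for $\hat\lambda_1$ in the arXiv version of \cite{LSWZ} need the additional hypothesis $u<\alpha$. The consistency theorem is unaffected.

\section{Summary and Discussion}\label{sec:discussion}

We have derived the consistency of the estimators of \cite{LSWZ}, for $0<\alpha<\min\{1,-\lambda_1/\lambda_0\}$, from a variance bound and a conditioning step. The variance bound concerns variables that do not depend on time. The conditioning step uses only that $\gamma_n$ is a stopping time at which the resistant population is known. This is why the randomness of the recurrence time needs no separate treatment.

The method relies on cells reproducing independently at constant rates, so it does not cover the density-dependent model of \cite{LWZ}. Like the theorem it reproves, it assumes that the data are measured exactly. Our results are asymptotic, and we refer to \cite{LSWZ} for simulations at finite $n$ and with undetected clones.

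\section{Appendix}\label{sec:appendix}

\subsection{Preliminary Results}

Let $W_i$ be the limit in (F2) for $Y_i$. Define the clone weights and their power sums by
\[
V_i=\lim_{t\to\infty}e^{-\lambda_1t}X_i(t)=e^{-\lambda_1\tau_i}W_i,\qquad S_k=\sum_{i:\,V_i>0}V_i^k\quad(k=0,1,2).
\]
Thus $S_0$ is the total number of clones that never die out.

\begin{lemma}\label{lem:var}
Start the model from $j$ sensitive cells and no resistant cells, keeping the mutation rate $\mu$. Then $\EE S_k=m_k\mu j$ and $\var S_k\le C\mu j$ for $k=0,1,2$.
\end{lemma}

\begin{proof}
By (F4),
\[
\EE[S_k\mid Z_0]=w_k\mu\int_0^\infty e^{-k\lambda_1s}Z_0(s)\,ds,\qquad
\var(S_k\mid Z_0)=w_{2k}\mu\int_0^\infty e^{-2k\lambda_1s}Z_0(s)\,ds .
\]
By (F1), these have expectations $m_k\mu j$ and $m_{2k}\mu j$. Minkowski's integral inequality and (F1) give
\[
\var\bigl(\EE[S_k\mid Z_0]\bigr)\le\left(w_k\mu\int_0^\infty\sqrt{\var Z_0(s)}\,ds\right)^2\le C\mu^2j .
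\]
Since $\mu\le1$, the law of total variance completes the proof.
\end{proof}

We return to $j=n$, and write $\gamma=\gamma_n$ and $z=Z_0^n(\gamma)/n$. A clone of positive weight grows without bound, so Chebyshev's inequality gives
\begin{equation}\label{eq:finite}
\PP(\gamma=\infty)\le\PP(S_0=0)\le C/N\to0 .
\end{equation}
The sensitive count and the list of sizes of the clones founded so far form a Markov chain on a countable state space, and $\gamma$ is a stopping time for this chain. Let $\GG$ be the $\sigma$-field of its history up to $\gamma$. Every square-integrable variable $S$ satisfies $\var\EE[S\mid\GG]\le\var S$. By Chebyshev's inequality,
\begin{equation}\label{eq:RB}
\EE[S\mid\GG]=\EE S+O_P\bigl(\sqrt{\var S}\bigr),
\end{equation}
where $S$ may depend on $n$. In particular, Lemma \ref{lem:var} gives
\begin{equation}\label{eq:conc}
\EE[S_k\mid\GG]=m_kN\bigl(1+O_P(N^{-1/2})\bigr).
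\end{equation}
The next lemma relates these conditional expectations to the data.

\begin{lemma}\label{lem:cond}
Almost surely on $\{\gamma<\infty\}$,
\begin{align}
\EE[S_0-I_n\mid\GG]&=m_0Nz,\label{eq:c0}\\
\EE[S_1\mid\GG]&=e^{-\lambda_1\gamma}\left(n+m_1Nz\right),\label{eq:c1}\\
\EE[S_2\mid\GG]&=e^{-2\lambda_1\gamma}\left(n^2R_n+\sigma^2n+m_2Nz\right).\label{eq:c2}
\end{align}
\end{lemma}

\begin{proof}
Condition on $\GG$ and apply the strong Markov property. The clones founded after $\gamma$ contribute to $S_k$ an amount distributed as $e^{-k\lambda_1\gamma}$ times the $k$th power sum of a process started from $nz$ sensitive cells. By Lemma \ref{lem:var}, its mean is $e^{-k\lambda_1\gamma}m_kNz$. For $k=0$ this contribution is $S_0-I_n$, which proves \eqref{eq:c0}.

A clone with $x$ cells at time $\gamma$ has weight $e^{-\lambda_1\gamma}$ times a sum of $x$ independent copies of $W$. The first two conditional moments of its weight are therefore $e^{-\lambda_1\gamma}x$ and $e^{-2\lambda_1\gamma}(x^2+\sigma^2x)$. Summing over the clones founded by time $\gamma$, with $\sum_iX_i(\gamma)=n$ and $\sum_iX_i(\gamma)^2=n^2R_n$, gives the remaining terms in \eqref{eq:c1} and \eqref{eq:c2}.
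\end{proof}

\subsection{Proof of Theorem \ref{thm:time}}\label{sec:pf1}

The first assertion is \eqref{eq:finite}. Comparing \eqref{eq:c1} with \eqref{eq:conc} and dividing by $n$, we find
\begin{equation}\label{eq:key}
e^{-\lambda_1\gamma}(1+m_1\mu z)=m_1\mu\bigl(1+O_P(N^{-1/2})\bigr).
\end{equation}
By \eqref{eq:c0}, $m_0N\,\EE z\le\EE S_0=m_0N$. Hence $z=O_P(1)$, and \eqref{eq:key} yields \eqref{eq:gamma}.

Let $T=1-\lambda_1^{-1}\log(m_1\mu)$, so that $e^{\lambda_0T}$ is a constant multiple of $n^{-\alpha\rho}$. By \eqref{eq:gamma}, $T-\gamma\xrightarrow{p}1$, so $\PP(\gamma\le T)\to1$. On $\{\gamma\le T\}$, the strong Markov property, \eqref{eq:RB} and (F1) give
\[
nz\,e^{\lambda_0(T-\gamma)}=\EE[Z_0^n(T)\mid\GG]=ne^{\lambda_0T}+O_P\bigl((ne^{\lambda_0T})^{1/2}\bigr).
\]
Dividing by $ne^{\lambda_0T}$ proves \eqref{eq:Z0}. Since $e^{\lambda_0\gamma}=O_P(n^{-\alpha\rho})$ and $n^{-(1+\alpha\rho)/2}\le N^{-1/2}$, it follows that
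\begin{equation}\label{eq:z}
z=e^{\lambda_0\gamma}+O_P(N^{-1/2})=O_P\bigl(n^{-\alpha\rho}+N^{-1/2}\bigr).
\end{equation}

It remains to prove \eqref{eq:gammazeta}, which is not needed for Theorem \ref{thm:main}. Put $h(t)=e^{-\lambda_1t}(1+m_1\mu e^{\lambda_0t})$. Equation \eqref{eq:zeta} says that $h(\zeta_n)=m_1\mu$, so \eqref{eq:key} and \eqref{eq:z} give $h(\gamma)/h(\zeta_n)=1+O_P(N^{-1/2})$. Because $(\log h)'\le-\lambda_1$,
\[
\lambda_1|\gamma-\zeta_n|\le\bigl|\log h(\gamma)-\log h(\zeta_n)\bigr|=O_P(N^{-1/2}),
\]
as required. \qed

\subsection{Proof of Theorem \ref{thm:I} and Proposition \ref{prop:Ihat}}\label{sec:pf2}

By Lemma \ref{lem:var}, $S_0/N=m_0+O_P(N^{-1/2})$. The difference $S_0-I_n$ is nonnegative, and vanishes almost surely on $\{\gamma=\infty\}$. By \eqref{eq:c0} and the conditional Markov inequality, $\PP(S_0-I_n>Km_0Nz)\le1/K$ for every $K>0$. Together with \eqref{eq:z}, this proves Theorem \ref{thm:I}.

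For Proposition \ref{prop:Ihat}, let $L_i$ be the extinction time of $Y_i$, and let $\theta=u\lambda_1/\alpha<\min\{\lambda_1,-\lambda_0\}$. A clone counted by $\hat I_n$ but not by $I_n$ has $\gamma<\tau_i+L_i<\infty$. Therefore
\[
0\le\hat I_n-I_n\le e^{-\theta\gamma}\sum_{i:\,L_i<\infty}e^{\theta(\tau_i+L_i)} .
\]
By (F4) and (F1), the sum has mean $N\,\EE[e^{\theta L};L<\infty]/(-\lambda_0-\theta)$, which is $O(N)$ by (F3). By \eqref{eq:gamma}, $e^{-\theta\gamma}=O_P(n^{-u})$. Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:R}}\label{sec:pf3}

Divide \eqref{eq:c2} by the square of \eqref{eq:c1}. The exponential factors cancel, and \eqref{eq:conc} gives
\[
\frac{NR_n+\sigma^2\mu+m_2\mu^2z}{(1+m_1\mu z)^2}
=\frac{N\,\EE[S_2\mid\GG]}{\EE[S_1\mid\GG]^2}
=\frac{m_2}{m_1^2}+O_P(N^{-1/2}).
\]
By \eqref{eq:z}, $\mu z=O_P\left(n^{-\alpha(1+\rho)}+N^{-1/2}\right)$. Solving for $NR_n$ proves the theorem. \qed

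\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf4}

By \eqref{eq:gamma}, $\gamma/\log n\xrightarrow{p}\alpha/\lambda_1$. Since $\alpha\rho<1$, the error in \eqref{eq:Z0} tends to zero. Hence $z>0$ with probability tending to one, and
\[
\hat\lambda_0-\lambda_0=\gamma^{-1}\log\left(ze^{-\lambda_0\gamma}\right)=O_P\left(n^{-(1-\alpha\rho)/2}/\log n\right).
\]

For a constant $a$, write $A_n\approx a$ if $n^u|A_n-a|\xrightarrow{p}0$ for every $u<\kappa$. If $A_n\approx a$ and $f$ is continuously differentiable near $a$, then $f(A_n)$ is defined with probability tending to one, and $f(A_n)\approx f(a)$. The same holds for vectors. We have shown that
\[
\hat\lambda_0\approx\lambda_0,\qquad \mu e^{\lambda_1\gamma}\approx\frac1{m_1},\qquad \frac{I_n}N\approx m_0,\qquad NR_n\approx\frac{m_2}{m_1^2}.
\]
By \eqref{eq:m},
\[
I_nR_n\approx x_*:=\frac{m_0m_2}{m_1^2}=\frac{2(1+\rho)^2}{(1+\rho)^2-1}>2,\qquad g(x_*)=\rho .
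\]
Thus $U_n\approx\rho$ and $\hat\lambda_1\approx-\lambda_0/\rho=\lambda_1$.

Since $\gamma=O_P(\log n)$ and the condition $u<\kappa$ is strict, we also have $(\hat\lambda_1-\lambda_1)\gamma\approx0$. So $\mu e^{\hat\lambda_1\gamma}\approx1/m_1$. Using $\lambda_1m_1=1/(1+\rho)$ and $m_0=1/(\rho r_1)$, we obtain
\[
\hat r_1=\left(\frac1{U_n}+1\right)\frac{\hat\lambda_1}{(I_n/N)\,\mu e^{\hat\lambda_1\gamma}}
\approx\frac{1+\rho}{\rho}\cdot\frac{\lambda_1m_1}{m_0}=r_1 .
\]
Finally,
\[
(\hat\alpha-\alpha)\log n=\log\left(\frac N{I_n}\cdot\frac{\hat\lambda_1}{-\hat\lambda_0\hat r_1}\right)\approx\log\frac{m_0}{m_0}=0,
\]
so $\hat\alpha\approx\alpha$. The only property of $I_n$ that we used is $I_n/N\approx m_0$, and $\hat I_n$ shares it by Proposition \ref{prop:Ihat}. \qed

\subsection{Proof of Proposition \ref{prop:bias}}\label{sec:pfbias}

Since $\alpha<1/3$, we have $N^{-1/2}=o(n^{-\alpha})$, and (i) follows from Theorem \ref{thm:R}. If also $\rho>1$, then Theorem \ref{thm:I} gives
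\begin{equation}\label{eq:Ifast}
n^\alpha(I_n/N-m_0)\xrightarrow{p}0 .
\end{equation}

In case (ii), part (i) and \eqref{eq:Ifast} give $n^\alpha(I_nR_n-x_*)\xrightarrow{p}-m_0\sigma^2$. Also $n^\alpha(\hat\lambda_0-\lambda_0)\xrightarrow{p}0$ by Theorem \ref{thm:main}, because $\alpha<(1-\alpha\rho)/2$. A first-order expansion of $\hat\lambda_1=-\hat\lambda_0/g(I_nR_n)$ now gives
\[
n^\alpha(\hat\lambda_1-\lambda_1)\xrightarrow{p}\lambda_1m_0\sigma^2g'(x_*)/\rho .
\]
This is negative, since $g'(x)=-x^{-1/2}(x-2)^{-3/2}$.

In case (iii), take $T$ as in Section \ref{sec:pf1}, and let $J$ count the clones with $\tau_i\le1$ and $T<L_i<\infty$. With probability tending to one we have $1<\gamma\le T$, and then $\hat I_n-I_n\ge J$. Given $Z_0^n$, the variable $J$ is Poisson with mean
\[
N\mu\cdot\frac{\PP(T<L<\infty)}{\mu}\cdot\frac1n\int_0^1Z_0^n(s)\,ds .
\]
By (F3) and (F1), the last two factors converge in probability to positive constants. Since $N\mu\to\infty$, so does $J/(N\mu)=n^\alpha J/N$. Together with \eqref{eq:Ifast}, this proves (iii). \qed

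\end{document}
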